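# Exact Rates for Maximal Margin Classifiers from Non-Parametric Density Estimation

Claude

*Autonomous unpublished manuscript*

Technical Report

## Abstract

Maximal margin classifiers can be motivated by density estimation. Tong and Koller scored a hyperplane by its fit to the Bayes optimal boundary of a Gaussian Parzen windows estimate. They showed that the maximal margin hyperplane eventually beats any fixed competitor as the smoothing parameter $\sigma$ tends to zero. We determine the behavior of the classifier that actually minimizes this score. For every hypothesis class consistent with $n$ training instances and every $\sigma$, its squared margin is within $2\sigma^2\log 2n$ of the maximum, and the leading constant is optimal. The best fitting hyperplane converges to the maximal margin hyperplane in exactly one of three ways: exponentially fast in $1/\sigma^2$, at rate $\sigma^2$, or at rate $\sigma^2\log(1/\sigma)$. A linear program in the support vectors decides which, and we find the leading term in both slow cases. Almost every separable data set falls in the exponential case, with an exponent that we compute.

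## 1 Introduction

Among the hyperplanes that separate a training set, the usual choice is the one farthest from the data. Tong and Koller [7] gave a generative reason for this choice. They placed a Gaussian kernel of width $\sigma$ on each instance and scored a hyperplane by the largest difference, along the hyperplane, between the prior-weighted densities of the two classes. A low score indicates a good fit to the Bayes optimal boundary. Their main theorem [7, Theorem 7.5] says that $h^*$ has maximal margin exactly when, for each fixed separating hyperplane $h$, the ratio of the scores of $h^*$ and $h$ has a limit of at most 1 as $\sigma\to0$.

That theorem fixes the competitor before taking the limit, so it does not locate the best fitting hyperplane for any $\sigma$. Later work turned to other criteria. Tong and Koller [8] obtained the maximal margin limit for the estimated probability of error. Pavlidis *et al.* [3] proved that minimizers of the density integrated along the hyperplane converge to the maximal margin hyperplane. Hofmeyr *et al.* [2] and Hofmeyr [1] proved related limits for spectral clustering. These are limit theorems, although the estimates in [3, Section 3] imply that the density criterion loses at most $2\sigma^2\log n$ in squared margin. The error and density criteria are sums of positive terms. The original score is a signed sum, in which kernels of opposite classes can cancel.

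In this paper we return to the original score. We first prove a margin guarantee that holds at every $\sigma$ and for arbitrary decision surfaces, so that linear separability is not needed. It implies the theorem of [7] and gives the extension to other hypothesis spaces that was left open there. For smooth surfaces the loss of margin is exponentially small unless the maximal margin surface bisects a closest pair of opposite instances.

We then classify the rate at which the best fitting hyperplane converges, for every separable set of distinct instances. The rate is exponential, or exactly $\sigma^2$, or exactly $\sigma^2\log(1/\sigma)$, and all three occur. For almost every data set the distance to the maximal margin hyperplane is $e^{-(\Delta+o(1))/2\sigma^2}$, with an explicit geometric gap $\Delta$. In contrast, for almost every data set with at least three support vectors, the criteria of [8] and [3] lose margin of order exactly $\sigma^2$. So does every $L^p$ version of the original score with $1\le p<\infty$.

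Similar questions have been studied for exponential-type losses. Rosset *et al.* [4] proved maximal margin limits for regularization paths, and Soudry *et al.* [6] found rates for gradient descent. Two features of [6] have counterparts here: degenerate data bring an extra logarithm, and the first-order correction for additive criteria involves the logarithms of the dual weights (our lemma 7.5). The slow rates for the original score have a different cause, namely cancellation between instances that are mirror images of each other. Such pairs were singled out in [7].

## 2 The Setting

We are given distinct instances $x_1,\dots,x_n\in\mathbb R^D$ with labels $y_i\in\{-1,1\}$, and both labels occur. The feature space is all of $\mathbb R^D$. For $\sigma>0$ put

$$K(r)=e^{-r^2/2\sigma^2},\qquad k_i(z)=K(|z-x_i|),\qquad f(z)=\sum_{i=1}^n y_ik_i(z).\tag{1}$$

With Parzen windows estimates and empirical class priors, the Bayes optimal classifier is the sign of $f$.

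**Definition 2.1** *Let $H$ be the set of continuous $h:\mathbb R^D\to\mathbb R$ with $y_ih(x_i)>0$ for all $i$, and let $H_{lin}$ consist of its affine members. The* decision boundary *of $h$ is $Z(h)=\{z: h(z)=0\}$, and*

$$score_\sigma(h)=\max_{z\in Z(h)}|f(z)|.$$

*A* best fit *in a subclass of $H$ is a member of least score.*

This is the score of [7], up to a factor that does not depend on $h$.

**Definition 2.2** *The* margin *$\gamma(h)$ is the minimum over $z\in Z(h)$ of the smallest of the numbers $|z-x_1|,\dots,|z-x_n|$. The* second margin *$\gamma_2(h)\ge\gamma(h)$ is the minimum over $z\in Z(h)$ of the second smallest, counting ties.*

For hyperplanes we will make comparisons with three other criteria.

**Definition 2.3** *Let $D\ge2$, $h\in H_{lin}$ and $1\le p<\infty$. Let $d_i$ be the distance from $x_i$ to $Z(h)$, and let $\Phi$ be the standard normal distribution function. Define*

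$$score_{\sigma,p}(h)=\frac{\|f\|_{L^p(Z(h))}}{\|K(|\cdot|)\|_{L^p(\mathbb R^{D-1})}},\qquad err_\sigma(h)=\sum_i\Phi(-d_i/\sigma),\qquad dens_\sigma(h)=\sum_iK(d_i).$$

Up to normalization, $err_\sigma$ is the criterion of [8] and $dens_\sigma$ is that of [3]. We minimize all three over $H_{lin}$.

Asymptotic notation refers to $\sigma\to0$ with the data fixed. The letters $c,C$ denote positive constants that do not depend on $\sigma$ and may change from line to line. A quantity is *exponentially small* if it is $O(e^{-c/\sigma^2})$.

## 3 Proof Outline

Our goal is theorem 7.6. The argument has four parts.

1. We show that a surface of large margin keeps the two classes apart, which limits the cancellation available to any competitor. This gives the margin guarantee.

2. We show that near the maximal margin hyperplane the score is, up to an exponentially small error, the largest of finitely many explicit *peaks*.

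3. We minimize the largest peak. Three cases arise, and they give the three rates.

4. For typical data we analyze the exponentially small error itself. This gives the exact exponent, which we compare with the other criteria.

## 4 How much margin can a best fit lose?

We begin with two bounds whose error terms depend only on the surface of larger margin.

**Lemma 4.1** *Let $g,h\in H$ with $\gamma(h)\le\gamma(g)$. For every $\sigma>0$,*

$$\begin{aligned}score_\sigma(g)&\le K(\gamma(g))+(n-1)K(\gamma_2(g)),\\ score_\sigma(h)&\ge K(\gamma(h))-(n-1)K(\gamma_2(g)).\end{aligned}\tag{2}$$

**Proof.** The first bound is immediate from definition 2.2. For the second, choose $i$ and $u\in Z(h)$ with $|u-x_i|=\gamma(h)$. Suppose $y_j\ne y_i$. The segment from $x_i$ to $x_j$ meets $Z(g)$ at some point $z$. Both $|z-x_i|$ and $|z-x_j|$ are at least $\gamma(g)$, and one of them is at least $\gamma_2(g)$. Hence $|x_i-x_j|\ge\gamma(g)+\gamma_2(g)$, and so $|u-x_j|\ge\gamma_2(g)$. Therefore

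$$y_if(u)\ge k_i(u)-\sum_{j:\,y_j\ne y_i}k_j(u)\ge K(\gamma(h))-(n-1)K(\gamma_2(g)).$$

□

**Corollary 4.2** *Let $g,h\in H$ and $\sigma>0$. If $score_\sigma(h)\le score_\sigma(g)$, then*

$$\gamma(g)^2-\gamma(h)^2\le2\sigma^2\log\Big(1+2(n-1)e^{-(\gamma_2(g)^2-\gamma(g)^2)/2\sigma^2}\Big)\le2\sigma^2\log2n.\tag{3}$$

**Proof.** We may assume $\gamma(h)\le\gamma(g)$. By (2), $K(\gamma(h))\le K(\gamma(g))+2(n-1)K(\gamma_2(g))$. Divide by $K(\gamma(g))$ and take logarithms. □

The bounds (2) also show that $score_\sigma(g)/score_\sigma(h)\to0$ whenever $\gamma(h)<\gamma(g)$. Since the maximal margin hyperplane is unique, this recovers the theorem of [7].

The next two lemmas show that the last bound in (3) is essentially optimal, and that the first is often far smaller.

**Lemma 4.3** *Let $n\ge4$ and $2\sigma^2\log(n-2)<1$. There are $n$ instances and $g,h\in H$ with $score_\sigma(h)<score_\sigma(g)$ and $\gamma(g)^2-\gamma(h)^2=2\sigma^2\log(n-2)$.*

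**Proof.** On the real line, put a negative instance at $-1$ and, for the moment, $n-1$ positive instances at $1$. Let $g(z)=z$ and $h(z)=z+t$, where $t\in(0,1)$ solves $K(1-t)=(n-2)K(1)$. The margins are as claimed, and

$$score_\sigma(h)=|(n-2)K(1)-(n-1)K(1+t)|<(n-2)K(1)=score_\sigma(g).$$

Now make the instances distinct by moving all but one of the positive ones slightly to the right. This preserves both margins and the strict inequality. □

**Lemma 4.4** *Let $g\in H$ be differentiable with nonzero gradient at every point of $Z(g)$. If no two oppositely labeled instances are at distance $2\gamma(g)$, then $\gamma_2(g)>\gamma(g)$.*

**Proof.** Otherwise some $z\in Z(g)$ is at distance $\gamma(g)$ from two instances $x_i$ and $x_j$. The function $y_ig$ is positive on the open ball of radius $\gamma(g)$ about $x_i$ and vanishes at its boundary point $z$. So $\nabla g(z)$ is a positive multiple of $y_i(x_i-z)$. The same holds for $j$, and hence $y_i(x_i-z)=y_j(x_j-z)$. Since $x_i\ne x_j$, the labels differ and $|x_i-x_j|=2\gamma(g)$. □

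For hyperplanes, the guarantee extends to every $L^p$ score with no dependence on $p$ or $D$.

**Lemma 4.5** *Let $g,h\in H_{lin}$ with $score_{\sigma,p}(h)\le score_{\sigma,p}(g)$. Then $\gamma(g)^2-\gamma(h)^2\le2\sigma^2\log2n$.*

**Proof.** In the normalized norm of definition 2.3, a kernel centered at distance $d$ from the hyperplane has norm $K(d)\le1$. Thus $score_{\sigma,p}(g)\le nK(\gamma(g))$. Let $x_i$ be nearest to $Z(h)$. At every point,

$$k_i\le|f|+\sum_{j:\,y_j\ne y_i}\sqrt{k_ik_j}.$$

This is clear if some $k_j$ in the sum is at least $k_i$, and otherwise it follows from $\sqrt{k_ik_j}\ge k_j$. Now $\sqrt{k_ik_j}$ is $K(|x_i-x_j|/2)$ times the kernel centered at $(x_i+x_j)/2$, and $|x_i-x_j|\ge2\gamma(g)$. Taking norms on $Z(h)$ gives

$$K(\gamma(h))\le score_{\sigma,p}(h)+(n-1)K(\gamma(g))\le2nK(\gamma(g)).$$

□

## 5 What determines the score near the maximal margin hyperplane?

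From now on $D\ge2$, the data are linearly separable, and $h^*\in H_{lin}$ has maximal margin. We measure all lengths, including $\sigma$, in units of $\gamma(h^*)$. We choose orthogonal coordinates $z=(a,t)\in\mathbb R^{D-1}\times\mathbb R$ in which $h^*(a,t)=t$. Then

$$x_i=(a_i,\,y_im_i),\qquad m_i\ge1.$$

We call $a_i$ the *foot* of $x_i$. The *support vectors* are indexed by $S=\{i:m_i=1\}$.

For an affine function $\ell(a)=\theta\cdot a+b$, let $h_\ell(a,t)=t-\ell(a)$ and $\|\ell\|=|\theta|+|b|$. Thus $\|\ell\|$ measures the tilt and shift of $h_\ell$ relative to $h^*$. The signed distance from $x_i$ to $Z(h_\ell)$ is

$$d_i(\ell)=\frac{m_i-y_i\ell(a_i)}{\sqrt{1+|\theta|^2}}.\tag{4}$$

**Definition 5.1** *A* certificate *is a probability vector $\alpha$ on $S$ such that $\sum_i\alpha_iy_iL(a_i)=0$ for every affine function $L$. A set $I\subseteq S$* carries *$\alpha$ if $\alpha$ vanishes outside $I$.*

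These are the usual dual weights, normalized. Gordan's theorem [5] says that either $0$ lies in the convex hull of a given finite set of vectors or some linear functional is negative on all of them, but not both. So a nonempty $I\subseteq S$ carries a certificate exactly when no affine $L$ has $y_iL(a_i)<0$ for all $i\in I$.

In particular $S$ carries a certificate, since otherwise $h_{\tau L}$ would have margin above 1 for small $\tau>0$. By (4), every certificate satisfies

$$\sum_i\alpha_id_i(\ell)=(1+|\theta|^2)^{-1/2}.\tag{5}$$

For any $h\in H_{lin}$, the coefficient of $t$ equals $\sum_i\alpha_iy_ih(x_i)>0$. So every member of $H_{lin}$ is a positive multiple of some $h_\ell$.

**Lemma 5.2** *Let $I$ carry a certificate and let $0\le\delta\le1/2$. If $d_i(\ell)\ge1-\delta$ for all $i\in I$, then $\|\ell\|\le C\sqrt\delta$.*

**Proof.** By (5), $|\theta|^2\le(1-\delta)^{-2}-1\le6\delta$. Taking $L=1$ in definition 5.1 shows that both labels occur in $I$. Choose $i\in I$ with $y_ib=|b|$. Then $1-\delta\le d_i(\ell)\le1-|b|+|\theta||a_i|$, which bounds $|b|$. □

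**Corollary 5.3** *For small $\sigma$ a best fit in $H_{lin}$ exists, and every best fit $h_\ell$ has $\|\ell\|\le C\sigma$.*

**Proof.** By corollary 4.2 and lemma 5.2, every member of $H_{lin}$ that scores no more than $h^*$ has $\|\ell\|\le C\sigma$. For small $\sigma$ all hyperplanes in this compact set separate the data. The score is continuous on the set because $f$ is continuous and vanishes at infinity. □

We let $h_{\ell_\sigma}$ denote an arbitrary choice of best fit. To locate it, we group the support vectors by their feet.

**Definition 5.4** *A* mirror pair *consists of two support vectors $(a,1)$ and $(a,-1)$. Let $M$ be the set of feet of mirror pairs. The other support vectors are* lone, *and $U\subseteq S$ indexes them. A* group *is a mirror pair or a single lone support vector. The* peak *of a group $J$ at $\ell$ is*

$$\max_{z\in Z(h_\ell)}\Big|\sum_{i\in J}y_ik_i(z)\Big|\Big/K(1).$$

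*Let $F(\ell)$ be the largest peak, and let $G(\ell)=score_\sigma(h_\ell)/K(1)$.*

**Lemma 5.5** *There is $\eta>0$ such that $|G(\ell)-F(\ell)|\le ne^{-\eta/\sigma^2}$ whenever $\|\ell\|\le\eta$.*

**Proof.** We claim that, for small $\eta$, if $\|\ell\|\le\eta$ and $z\in Z(h_\ell)$, then the instances within $1+\eta$ of $z$ all belong to one group. If not, letting $\eta\to0$ and passing to a subsequence gives a point of $Z(h^*)$ within distance 1 of a non-support vector, or of members of two groups. But $(a,0)$ is within distance 1 of $x_i$ only if $i\in S$ and $a=a_i$, and different groups have different feet.

It follows that at each $z\in Z(h_\ell)$, the value $f(z)$ is within $nK(1+\eta)$ of the sum over one group, and the sum over any other group is at most $K(1+\eta)$ in absolute value. Take maxima over $z$ and use $K(1+\eta)\le K(1)e^{-\eta/\sigma^2}$. □

We take $\eta$ small enough that these hyperplanes separate the data. A best fit then nearly minimizes the largest peak:

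$$F(\ell_\sigma)\le F(\ell)+2ne^{-\eta/\sigma^2}\qquad\text{for small }\sigma\text{ and all }\|\ell\|\le\eta.\tag{6}$$

We can compute the peaks exactly. Write $\ell=\sigma^2L$ and $\varepsilon=\sigma|\nabla L|$. The peak of $i\in U$ is $e^{(1-d_i^2)/2\sigma^2}$. By (4) this equals $P(y_iL(a_i),\varepsilon)$, where

$$\log P(u,\varepsilon)=\frac{u-\sigma^2u^2/2+\varepsilon^2/2}{1+\sigma^2\varepsilon^2}.\tag{7}$$

At the point $(a+\sigma r,\sigma^2u)$, the two kernels of the mirror pair with foot $a$ differ by $2K(1)e^{-|r|^2/2}e^{-\sigma^2u^2/2}\sinh u$. Only the component of $r$ along $\nabla L$ affects $L(a+\sigma r)$. So the peak of the pair is $Q(|L(a)|,\varepsilon)$, where

$$Q(u,\varepsilon)=\sup_{r\in\mathbb R}e^{-r^2/2}\psi(u+\varepsilon r),\qquad\psi(u)=2|\sinh u|\,e^{-\sigma^2u^2/2}.\tag{8}$$

**Lemma 5.6** *Let $u,\varepsilon\ge0$, $q=u+\varepsilon$, $\kappa=2e^{-1/2}$ and $\chi=\log\psi$.*

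*(i) $Q(u,\varepsilon)\ge\psi(u)$ and $Q(u,\varepsilon)\ge\kappa qe^{-\sigma^2q^2/2}$.*

*(ii) If $q\le1$, then $Q(u,\varepsilon)\le Cq$ and $Q(0,\varepsilon)\le\kappa\varepsilon(1-\varepsilon^2/3)^{-1/2}$.*

*(iii) As $\varepsilon\to0$, uniformly for $\sigma\le1$ and $u$ in a compact subset of $(0,\infty)$,*

$$\log Q(u,\varepsilon)=\chi(u)+\tfrac12\varepsilon^2\chi'(u)^2+O(\varepsilon^4).$$

**Proof.** For (i), take $r=0$ and $r=1$, and use $\sinh q\ge q$.

For (ii), the first bound follows from $|\sinh(u+\varepsilon r)|\le\sinh(q(1+|r|))\le q\sinh(1+|r|)$. The second follows from the inequality $\sinh x\le xe^{x^2/6}$ for $x\ge0$, on maximizing over $r$.

For (iii), since $\psi$ is even and $u>0$, we may restrict (8) to $u+\varepsilon r>0$. On $(0,\infty)$ the derivative $\chi'(u)=\coth u-\sigma^2u$ is decreasing, so

$$\chi(u+\varepsilon r)-r^2/2\le\chi(u)+\varepsilon r\chi'(u)-r^2/2\le\chi(u)+\tfrac12\varepsilon^2\chi'(u)^2.$$

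By Taylor's theorem, $r=\varepsilon\chi'(u)$ attains this bound up to $O(\varepsilon^4)$. □

For the best fit write $L_\sigma=\ell_\sigma/\sigma^2$ and $\varepsilon_\sigma=\sigma|\nabla L_\sigma|$. When $M\ne\emptyset$, also write $B_\sigma=\max_{a\in M}|L_\sigma(a)|$. Corollary 5.3 gives $\varepsilon_\sigma=O(1)$ and $\sigma B_\sigma=O(1)$. Part (i) then gives

$$B_\sigma+\varepsilon_\sigma\le C\,F(\ell_\sigma)\qquad\text{if }M\ne\emptyset.\tag{9}$$

## 6 The three rates

A lone peak falls when the hyperplane moves away from its support vector. A mirror peak vanishes at $h^*$ and is positive at every other nearby hyperplane. The rate therefore depends on whether the hyperplane can retreat from all lone support vectors at once, and on how far it must then move at the mirror pairs.

**Definition 6.1** *An affine function $L$ is* feasible *if $y_iL(a_i)\le-1$ for all $i\in U$. The data are* pinned *if $U=\emptyset$ or no $L$ is feasible. If the data are not pinned, then $M\ne\emptyset$ because $S$ carries a certificate, and we define*

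$$\mu=\min\Big\{\max_{a\in M}|L(a)|\ :\ L\text{ feasible}\Big\}.\tag{10}$$

*If $\mu>0$, let $s>0$ be the unique solution of $e^{-s}=2\sinh(\mu s)$.*

**Lemma 6.2** *If the data are not pinned, then among the optimal solutions of (10) there is a unique one, $L^\circ$, that minimizes $|\nabla L|$.*

**Proof.** Problem (10) is a feasible, bounded linear program. The gradients of its optimal solutions form a nonempty polyhedron, which has a unique point of least norm. Suppose two optimal solutions differ by a constant $\tau\ne0$. This is impossible if $\mu=0$, since both vanish on $M$. If $\mu>0$, their average $L$ has $y_iL(a_i)\le-1-|\tau|/2$ on $U$. Then $L/(1+|\tau|/2)$ is feasible with value below $\mu$, a contradiction. □

We write $v=|\nabla L^\circ|$ and take the three cases in turn.

**Lemma 6.3** *If the data are pinned, then $\|\ell_\sigma\|$ is exponentially small.*

**Proof.** *Case: $U=\emptyset$.* Here $F(0)=0$, so $F(\ell_\sigma)$ is exponentially small by (6). By (9), so are the gradient of $\ell_\sigma$ and its values on $M$.

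*Case: no $L$ is feasible.* Here $U$ carries a certificate and $F(0)=1$. By (6), $e^{(1-d_i(\ell_\sigma)^2)/2\sigma^2}\le1+O(e^{-c/\sigma^2})$ for all $i\in U$. Thus $d_i(\ell_\sigma)\ge1-O(e^{-c/\sigma^2})$ on $U$, and lemma 5.2 applies. □

**Lemma 6.4** *If the data are not pinned and $\mu=0$, then $L_\sigma/\log(1/\sigma)\to L^\circ$.*

**Proof.** Let $T=\log(1/\sigma)$. We have $v>0$, since $L^\circ$ vanishes on $M$ but not at the lone feet. Consider the competitor $\ell=\sigma^2TL^\circ$, for which $\varepsilon=\sigma Tv$. Its lone peaks are at most $(1+o(1))\sigma$ by (7). Its mirror peaks are at most $(1+o(1))\kappa\sigma Tv$ by lemma 5.6(ii). So (6) gives

$$F(\ell_\sigma)\le(1+o(1))\kappa\sigma Tv.$$

By (9), $B_\sigma+\varepsilon_\sigma\to0$. Lemma 5.6(i) now gives the sharper bound $B_\sigma+\varepsilon_\sigma\le(1+o(1))\sigma Tv$. Hence $L_\sigma/T$ is bounded, and each of its limit points $L$ vanishes on $M$ and has $|\nabla L|\le v$.

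Since $\|L_\sigma\|=O(T)$, equation (7) shows that for $i\in U$,

$$y_iL_\sigma(a_i)\le\log F(\ell_\sigma)+o(1)\le-T+O(\log T).$$

So $L$ is feasible, and lemma 6.2 gives $L=L^\circ$. □

The last case needs more care. To first order, the peaks do not distinguish between the optimal solutions of (10), which may form an unbounded set. The choice among them is made by the terms in $\varepsilon^2$.

**Lemma 6.5** *If the data are not pinned and $\mu>0$, then $L_\sigma\to sL^\circ$.*

**Proof.** We first build a competitor whose highest lone and mirror peaks are equal. Optimality in (10) forces $\max_{i\in U}y_iL^\circ(a_i)=-1$. Uniformly for $\lambda$ near $s$, the peaks at $\sigma^2\lambda L^\circ$ converge to $e^{\lambda y_iL^\circ(a_i)}$ and $2\sinh(\lambda|L^\circ(a)|)$, by (7) and lemma 5.6. So for small $\sigma$,

$$F(\sigma^2\lambda L^\circ)=\max\{P(-\lambda,\sigma\lambda v),\ Q(\mu\lambda,\sigma\lambda v)\}.$$

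The difference of the two terms is continuous in $\lambda$ and converges to $e^{-\lambda}-2\sinh(\mu\lambda)$, which changes sign at $s$. Hence there are $\lambda_\sigma\to s$ at which the two terms have a common value $V_\sigma\to e^{-s}$. By (6),

$$\log F(\ell_\sigma)\le\log V_\sigma+o(\sigma^2).\tag{11}$$

Next let $A_\sigma=-\max_{i\in U}y_iL_\sigma(a_i)$. The definitions of $\mu$ and $F$ give

$$B_\sigma\ge\mu A_\sigma,\qquad F(\ell_\sigma)\ge\max\{P(-A_\sigma,\varepsilon_\sigma),\ Q(B_\sigma,\varepsilon_\sigma)\}.$$

For small $\sigma$ we have $A_\sigma>0$. Otherwise, since $\sigma^2A_\sigma=O(\sigma)$, equation (7) would give $F(\ell_\sigma)\ge1$, contrary to (11). By (9), the triple $(A_\sigma,B_\sigma,\varepsilon_\sigma)$ is therefore bounded. By (7), (11) and lemma 5.6(i), any limit point $(A,B,\varepsilon)$ satisfies

$$-A+\varepsilon^2/2\le-s,\qquad2\sinh B\le2\sinh(\mu s),\qquad B\ge\mu A.$$

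The last two inequalities give $A\le s$. It follows that $(A_\sigma,B_\sigma,\varepsilon_\sigma)\to(s,\mu s,0)$.

We now compare second-order terms. Put $\bar\varepsilon=\sigma\lambda_\sigma v$.

*Case: $A_\sigma\le\lambda_\sigma$.* Since $u-\sigma^2u^2/2$ is increasing for $u<0$, equation (7) gives

$$\log F(\ell_\sigma)-\log V_\sigma\ge\log\frac{P(-A_\sigma,\varepsilon_\sigma)}{P(-\lambda_\sigma,\bar\varepsilon)}\ge\tfrac12\big[(1+o(1))\varepsilon_\sigma^2-(1+o(1))\bar\varepsilon^2\big].$$

*Case: $A_\sigma>\lambda_\sigma$.* Then $B_\sigma\ge\mu\lambda_\sigma$. Near $\mu s$ the function $\chi$ is increasing, so lemma 5.6(iii) gives

$$\log F(\ell_\sigma)-\log V_\sigma\ge\log\frac{Q(B_\sigma,\varepsilon_\sigma)}{Q(\mu\lambda_\sigma,\bar\varepsilon)}\ge\tfrac12\coth^2(\mu s)\big[(1+o(1))\varepsilon_\sigma^2-(1+o(1))\bar\varepsilon^2\big].$$

In both cases (11) yields $\varepsilon_\sigma^2\le\bar\varepsilon^2+o(\sigma^2)$, that is, $|\nabla L_\sigma|\le sv+o(1)$. Since $B_\sigma$ is bounded, so is $L_\sigma$. For any limit point $L$, the function $L/s$ is feasible, is optimal in (10), and has gradient of norm at most $v$. By lemma 6.2 it equals $L^\circ$. □

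Both slow rates occur in the plane. Start with a positive instance at $(0,1)$ and a negative one at $(0,-1)$.

- Add a positive instance at $(1,1)$. Then $\mu=0$ and $L^\circ(a)=-a$, so the best fitting line has slope $-(1+o(1))\sigma^2\log(1/\sigma)$.
- Add a further positive instance at $(-1,1)$. Then $\mu=1$, $L^\circ=-1$ and $s=\frac12\log2$, so the best fitting line is shifted by $-(\frac12\log2+o(1))\sigma^2$.

The second example also shows that smoothness alone, without the distance condition of lemma 4.4, does not make the loss of margin exponentially small.

## 7 Typical data

We now show that almost all data are pinned, and we find the exponent in lemma 6.3. Write $z_i=(a_i,0)$.

**Definition 7.1** *The data are* regular *if $n\ge3$, the certificate $\alpha$ is unique and positive on $S$, and one of the following holds.*

- *$|S|=2$, and $\Delta=\min_{j\notin S}(m_j^2-1)$ is attained by exactly one $j$.*
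- *$|S|\ge3$, $\alpha$ is not uniform, and $\Delta=\min\{|z_i-x_j|^2-1: i\in S,\ j\ne i\}$ is attained by exactly one unordered pair $\{i,j\}$.*

*In either case we put $E=e^{-\Delta/2\sigma^2}$.*

In the first case $S$ is a mirror pair. In the second there is no mirror pair, since it would carry another certificate. So regular data are pinned and have $\Delta>0$.

Also, the only linear dependences among the vectors $y_i(a_i,1)$, $i\in S$, are the multiples of $\alpha$, since any other could be used to perturb $\alpha$ to a second certificate. Hence

$$\text{the linear map }\ell\mapsto(y_i\ell(a_i))_{i\in S}\text{ has range }\alpha^\perp.\tag{12}$$

**Lemma 7.2** *Fix $n\ge3$ and the labels. Lebesgue almost every linearly separable data set is regular.*

**Proof.** Take a certificate $\alpha$ with minimal support $I$. Every linear dependence among the $y_i(a_i,1)$, $i\in I$, is a multiple of $\alpha$. Otherwise we could subtract a multiple of it from $\alpha$ and renormalize to get a certificate of smaller support.

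An affine dependence among the $x_i$, $i\in I$, therefore has coefficients $\tau y_i\alpha_i$, and the last coordinate forces $\tau=0$. So these instances are affinely independent. By (5) and lemma 5.2, $h^*$ is their unique maximal margin hyperplane, and so is determined by them.

There are finitely many possible $I$, so fix one. Given $(x_i)_{i\in I}$, each of the following confines the other instances to a null set:

- $m_j=1$ for some $j\notin I$;
- $m_j=m_k$ for distinct $j,k\notin I$;
- $|z_i-x_j|=|z_{i'}-x_{j'}|$ for some $i,i'\in I$, $j\notin I$ and $(i',j')\ne(i,j)$.

By Fubini's theorem we may exclude these events. Then $S=I$, and the certificate is unique and positive. For $|I|\ge3$ it remains to exclude a uniform $\alpha$ and ties among the distances $|a_i-a_j|$ within $I$.

Return to the original units. The distance $\rho$ between the affine hulls of the two classes of $I$ is $2\gamma(h^*)$, and $\rho^2$ is a ratio of Gram determinants. The squared distance between two feet is $|x_i-x_j|^2$ for equal labels and $|x_i-x_j|^2-\rho^2$ for opposite labels. If $\alpha$ is uniform, the centroids of the two classes of $I$ have the same foot, or equivalently are at distance $\rho$. Each remaining event thus implies a rational equation in $(x_i)_{i\in I}$.

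None of these equations holds identically. The feet span an affine space of dimension $|I|-2\ge1$. A small generic perturbation of the feet within that space keeps a unique positive certificate, makes their pairwise distances distinct, and separates the feet of the two centroids. Hence each equation holds only on a null set. □

**Lemma 7.3** *For regular data with $|S|=2$ and small $\sigma$, we have $c\sigma^2E\le\|\ell_\sigma\|\le CE$.*

**Proof.** Let $j$ attain $\Delta$, and let $f_S$ be the part of $f$ due to the mirror pair. By lemma 6.3 we need only consider $\|\ell\|\le\sigma^3$. For such $\ell$, uniformly on $Z(h_\ell)$,

$$f=f_S+y_jk_j+o(EK(1)),\qquad\max_{Z(h_\ell)}k_j=(1+o(1))EK(1).$$

Since $f_S$ vanishes on $Z(h^*)$, we get $F(\ell_\sigma)\le G(\ell_\sigma)+O(E)\le G(0)+O(E)=O(E)$. The upper bound follows from (9).

For the lower bound, suppose $\|\ell_\sigma\|\le c_0\sigma^2E$, and let $\ell'=\ell_\sigma-y_jc_0\sigma^2E$. If $c_0$ is a small enough constant, lemma 5.6(ii) gives $F(\ell')\le E/4$. The maximum of $|f|$ on $Z(h_{\ell'})$ is then attained at a point $z'$ with $y_jf(z')>0$ and $k_j(z')\ge EK(1)/3$. In particular $z'$ stays bounded, and its last coordinate tends to zero. In the slab $|t|<1$,

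$$\frac{\partial f}{\partial t}=\sigma^{-2}\sum_i(m_i-y_it)k_i>0.$$

Adding $y_jc_0\sigma^2E$ to the last coordinate of $z'$ therefore gives a point of $Z(h_{\ell_\sigma})$ where $y_jf$ is strictly larger. Thus $G(\ell_\sigma)>G(\ell')$, a contradiction. □

**Lemma 7.4** *For regular data with $|S|\ge3$ and small $\sigma$, we have $c\sigma^2E\le\|\ell_\sigma\|\le CE$.*

**Proof.** For $i\in S$ write $y_if=k_i(1+r_i)$, where

$$r_i(z)=\sum_{j\ne i}y_iy_j\exp\Big(-\frac{|z_i-x_j|^2-1}{2\sigma^2}+\frac{(z-z_i)\cdot(x_j-x_i)}{\sigma^2}\Big).$$

When $|z-z_i|=O(\sigma)$, $r_i(z)$ is exponentially small. When $|z-z_i|=O(\sigma^2)$, we have $r_i=O(E)$ and $|\nabla r_i|=O(E/\sigma^2)$.

Let $\beta_i=\log(1+r_i(z_i))$. By regularity, $|\beta_i|=(1+o(1))E$ for one or two indices in $S$, and $\beta_i=o(E)$ for the others. There is at least one other, since $|S|\ge3$.

We claim that, for $\|\ell\|\le\sigma^3$,

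$$\sigma^2\log G(\ell)=\max_{i\in S}\Big[\frac{1-d_i(\ell)^2}2+\sigma^2\beta_i\Big]+O(E\|\ell\|+E^2).\tag{13}$$

Let $z_i'$ be the point of $Z(h_\ell)$ nearest to $x_i$, so that $|z_i'-z_i|=O(\|\ell\|)$. Evaluating $f$ at the points $z_i'$ gives the lower bound in (13). In particular $G(\ell)\ge1/2$.

For the upper bound, let $z$ maximize $|f|$ on $Z(h_\ell)$. Some $i$ has $k_i(z)\ge K(1)/2n$, which forces $i\in S$ and $\rho:=|z-z_i'|=O(\sigma)$. We have

$$\sigma^2\log G(\ell)=\frac{1-d_i^2}2-\frac{\rho^2}2+\sigma^2\log(1+r_i(z)).$$

Since $|f(z)|\ge|f(z_i')|$ and $r_i$ is exponentially small at both points, $\rho$ is exponentially small. The gradient bound therefore applies, and the last term is at most $\sigma^2\beta_i+CE(\|\ell\|+\rho)$. As $CE\rho-\rho^2/2\le C^2E^2/2$, this proves (13).

Now put $\bar\beta=\sum_i\alpha_i\beta_i$ and $\delta_i=\sigma^2(\bar\beta-\beta_i)$. Then $\sum_i\alpha_i\delta_i=0$, and $\max_i|\delta_i|$ is of order exactly $\sigma^2E$. By (12) there is an $\ell_1$ of norm $O(\sigma^2E)$ with $y_i\ell_1(a_i)=\delta_i$ on $S$. By (13), $\sigma^2\log G(\ell_1)=\sigma^2\bar\beta+O(E^2)$.

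By lemma 6.3, (13) also applies to $\ell_\sigma(a)=\theta\cdot a+b$. Let $\xi=E\|\ell_\sigma\|+E^2$. From $G(\ell_\sigma)\le G(\ell_1)$ we obtain

$$d_i(\ell_\sigma)\ge1-\delta_i-O(\xi)\qquad(i\in S).$$

Averaging with weights $\alpha_i$ and using (5) gives $|\theta|^2=O(\xi)$. Since every $\alpha_i$ is positive and $\sum_i\alpha_id_i\le1$, we also get $d_i(\ell_\sigma)=1-\delta_i+O(\xi)$. By (4),

$$y_i\ell_\sigma(a_i)=\delta_i+O(\xi)\qquad(i\in S).\tag{14}$$

Hence $|b|=O(|\theta|+E+\xi)$, and so $\|\ell_\sigma\|^2=O(\xi)=O(E\|\ell_\sigma\|+E^2)$. This gives $\|\ell_\sigma\|=O(E)$. Then $\xi=O(E^2)$, and (14) gives the lower bound. □

A maximum of peaks is smallest when the peaks are equal, and at $h^*$ they already are. A sum of peaks is smallest when they are proportional to the dual weights. This is why the other criteria converge more slowly.

**Lemma 7.5** *Let the data be regular with $|S|\ge3$. Let $h_\ell$ minimize $score_{\sigma,p}$, $err_\sigma$ or $dens_\sigma$ over $H_{lin}$, and set $p=1$ for the last two. Then for $i\in S$,*

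$$d_i(\ell)=1-\frac{\sigma^2}p\Big(\log\alpha_i-\sum_{j\in S}\alpha_j\log\alpha_j\Big)+o(\sigma^2).$$

**Proof.** Any hyperplane that does as well as $h^*$ has margin $\gamma\ge1-O(\sigma^2)$. For $score_{\sigma,p}$ this is lemma 4.5. For $dens_\sigma$ it follows from $K(\gamma)\le nK(1)$. The same inequality holds for $err_\sigma$, because $\Phi(-\gamma/\sigma)\le n\Phi(-1/\sigma)$ and the ratio $\Phi(-d/\sigma)/K(d)$ decreases in $d$. As in corollary 5.3, minimizers exist and have $\|\ell\|=O(\sigma)$.

Put $u_i=(1-d_i)/\sigma^2$ for $i\in S$. These numbers are bounded above, and $\sum_i\alpha_iu_i\ge0$ by (5), so they are bounded.

For any hyperplanes with $\|\ell\|=O(\sigma)$ and bounded $u$, we have $K(d_i)/K(1)=e^{u_i}+o(1)$ on $S$, while this ratio is exponentially small off $S$. Consequently each of

$$\big(score_{\sigma,p}/K(1)\big)^p,\qquad err_\sigma/\Phi(-1/\sigma),\qquad dens_\sigma/K(1)$$

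equals $\sum_{i\in S}e^{pu_i}+o(1)$. For the first we use that the kernels of the support vectors, restricted to the hyperplane, have width $\sigma$ and centers a distance at least $c$ apart. For the second we use $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$.

On the half-space $\sum_i\alpha_iu_i\ge0$, the strictly convex function $\sum_ie^{pu_i}$ has the unique minimizer

$$u_i^*=\frac1p\Big(\log\alpha_i-\sum_j\alpha_j\log\alpha_j\Big).$$

By (12), $u^*$ is realized up to $o(1)$ by hyperplanes of the form $h_{\sigma^2L}$ with $L$ fixed. So every limit point of $u$ along the minimizers equals $u^*$. □

We can now collect these results.

**Theorem 7.6** *Let the training instances be distinct.*

*1. Let $\mathcal H\subseteq H$ be any hypothesis class and let $\sigma>0$. Every best fit $h$ in $\mathcal H$ satisfies*

$$\gamma(h)^2\ge\sup_{g\in\mathcal H}\gamma(g)^2-2\sigma^2\log2n.$$

*For $n\ge4$, the number $2n$ cannot be replaced by anything below $n-2$. If the supremum is attained by some $g$ as in lemma 4.4, the loss in squared margin is at most $4n\sigma^2e^{-c/\sigma^2}$, where $c=(\gamma_2(g)^2-\gamma(g)^2)/2>0$.*

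*2. Let $D\ge2$, let the data be linearly separable, and measure lengths in units of the maximal margin. For small $\sigma$, best fitting hyperplanes $h_{\ell_\sigma}$ exist. For every choice of them, as $\sigma\to0$,*

$$\ell_\sigma=\begin{cases}O(e^{-c/\sigma^2})&\text{if the data are pinned,}\\[2pt] \sigma^2\,\big(sL^\circ+o(1)\big)&\text{if they are not pinned and }\mu>0,\\[2pt] \sigma^2\log(1/\sigma)\,\big(L^\circ+o(1)\big)&\text{if they are not pinned and }\mu=0.\end{cases}$$

*Here $\mu$, $s$ and $L^\circ\ne0$ are given by definition 6.1 and lemma 6.2. All three cases occur.*

*3. In the setting of part 2, almost every data set with $n\ge3$ is pinned, and for small $\sigma$ it satisfies*

$$c\,\sigma^2e^{-\Delta/2\sigma^2}\le\|\ell_\sigma\|\le C\,e^{-\Delta/2\sigma^2},$$

*with $\Delta$ as in definition 7.1. For almost every data set with at least three support vectors, the minimizers of $err_\sigma$, $dens_\sigma$ and $score_{\sigma,p}$ ($1\le p<\infty$) instead lose margin of order exactly $\sigma^2$.*

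**Proof.** Part 1 follows from corollary 4.2, lemmas 4.3 and 4.4, and $\log(1+x)\le x$. Part 2 follows from corollary 5.3 and lemmas 6.3 to 6.5. The slow cases occur by the examples in section 6, and the pinned case occurs by lemma 7.2. Part 3 follows from lemmas 7.2 to 7.5, since $\max_i\log\alpha_i>\sum_j\alpha_j\log\alpha_j$ when $\alpha$ is not uniform. □

## 8 Conclusions and Future Work

The link between Parzen windows and large margins holds at every value of the smoothing parameter and in every hypothesis class consistent with the data. For hyperplanes, the arrangement of the support vectors selects one of three rates of convergence. On typical data the original score of Tong and Koller reaches the maximal margin hyperplane exponentially fast. When there are at least three support vectors, the later error and density criteria typically remain at distance at least of order $\sigma^2$ from it.

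Two questions remain. For nonlinear classes we control the margin of a best fit but not its position, and a classification of rates there would have to account for the curvature of the surface and of the class. Also, parts 2 and 3 of the theorem keep the data fixed. When the sample grows, the gap $\Delta$ may shrink, and it would be useful to know how quickly $\sigma$ must decrease for the exponential behavior to persist.
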